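# A Scalar Test for the Convergence and Rate of Inexact Double Primal-Dual Algorithms with Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the two extrapolation steps of the inexact double primal-dual algorithm by arbitrary fixed, stable linear rules of finite order, and ask which rules work. We prove that a rule converges for small steps on all finite-dimensional, bilinearly coupled convex-concave problems with a saddle point if and only if it does so on the scalar game $xy$. The test is the sign of one Taylor coefficient, whose position defines an integer $q\ge1$. For small steps and summable errors, a rule that passes has convergent iterates and an $O(1/N)$ ergodic gap. With exact proximal steps, its worst-case last-iterate residual has order exactly $N^{-1/(2q)}$. Every $q$ occurs. The equivalence fails if subdifferentials are replaced by monotone operators.

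## 1. Introduction

Total variation models in imaging, and many other nonsmooth convex problems, can be written as

$$\min_x\max_y\ L(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$

Here $x,y$ range over finite-dimensional Euclidean spaces, and $\theta_1,\theta_2$ are proper, lower semicontinuous convex functions that absorb any constraints. We write $z=(x,y)$ and assume that a saddle point $z^*$ exists.

The method of Chambolle and Pock [2] extrapolates one variable. Wang and He [3] extrapolated both, and Rasch and Chambolle [4] allowed inexact proximal steps. Fang and Chen [1] combined these ideas, building both extrapolated points from iterates that are already available.

Their algorithm admits two readings. Its analysis involves both extrapolated points, whereas its listing, in the text available to us, feeds the plain iterate $y^k$ to the primal step. The first reading converges. We shall see that the second diverges on a scalar problem for all step sizes. Yet it converges for small steps once $2x^k-x^{k-1}$ is replaced by $3x^k-3x^{k-1}+x^{k-2}$. This prompts our question: *which extrapolation rules work, and how fast are they?*

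A *rule* is a pair of real rational functions $F(w)=\sum_{j\ge0}F[j]w^j$ and $G(w)=\sum_{j\ge1}G[j]w^j$, without poles in $|w|\le1$, such that $F(1)=G(1)=1$. Polynomials give ordinary multistep extrapolation. If $F(0)=0$, the two updates below can run in parallel, as in [1].

**Algorithm 1** (inexact double primal-dual algorithm with rule $(F,G)$)

Step 1: Select $r,s>0$ and $z^0$, and put $z^k=z^0$ for $k<0$.

Step 2: For $k=1,2,\dots$, compute, with precisions $\delta_k$ and $\varepsilon_k$,

$$\begin{aligned}
\tilde y^k&=\textstyle\sum_jG[j]\,y^{k-j},& x^k&\approx\arg\min_x\{L(x,\tilde y^k)+\tfrac r2\|x-x^{k-1}\|^2\},\\
\tilde x^k&=\textstyle\sum_jF[j]\,x^{k-j},& y^k&\approx\arg\max_y\{L(\tilde x^k,y)-\tfrac s2\|y-y^{k-1}\|^2\}.
\end{aligned}$$

Put $H=FG$ and consider the odd real-analytic function

$$h(\omega)=-\operatorname{Im}\big(e^{-i\omega}H(e^{i\omega})\big).$$

We call the rule *dissipative of order $q$* if $h(\omega)=c\,\omega^{2q-1}+O(\omega^{2q+1})$ with $c>0$. We prove that the dissipative rules are exactly those that converge on every problem (1) when $\|A\|/\sqrt{rs}$ is small enough. For such steps, $q$ determines the worst-case last-iterate rate of the exact algorithm. The step-size threshold depends only on the rule, and we do not claim that it is optimal.

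The closest results for nonsmooth problems concern one-step extrapolation. Banert, Upadhyaya and Giselsson [5] and Upadhyaya [6] proved convergence of the Chambolle–Pock method for parameters $\theta>1/2$ and $0<\theta\le1/2$, respectively, under explicit step-size conditions. The first reading of [1] is an inexact form of the forward-reflected-backward method [7], whose step-size bound for monotone inclusions was shown to be sharp by Shehu [8].

Longer memories and delays have been studied for unconstrained bilinear games [9, 10], and control-theoretic analyses cover strongly monotone operators [11, 12]. The last-iterate rate $N^{-1/2}$ is known for the extragradient and optimistic methods [13, 14]. We know of no earlier classification of multistep rules for (1), or of sharp rates $N^{-1/(2q)}$ with $q\ge2$ on this class.

Our proof uses the multipliers and the factorization argument of Zames and Falb [15] and Willems and Brockett [16], which Lessard, Recht and Packard [17] brought to optimization. The main new steps are to construct multipliers for every dissipative rule and to convert them into multipliers that control the increments $z^k-z^{k-1}$.

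## 2. Preliminaries

In the variables $\sqrt r\,x$ and $\sqrt s\,y$, the matrix becomes $A/\sqrt{rs}$ and both proximal parameters become one. **In Sections 2 and 3 we therefore take $r=s=1$.** Small steps then mean small $\|A\|$.

**Definition 2.1** [4]. We write $u\in\partial_\varepsilon f(x)$ if $f(x')\ge f(x)+\langle u,x'-x\rangle-\varepsilon$ for all $x'$. A point $x$ is a *type-1* approximation of $\operatorname{prox}_f(b)$ with precision $\varepsilon$ if it minimizes $f+\frac12\|\cdot-b\|^2$ to within $\varepsilon$. It is a *type-2* approximation if $b-x\in\partial_\varepsilon f(x)$.

**Lemma 2.1** [4, Lemma 2.6]. *For a type-1 approximation, there is $e$ with $\|e\|\le\sqrt{2\varepsilon}$ and $b-x+e\in\partial_\varepsilon f(x)$.*

Let $\mathcal R$ be the set of real rational functions without poles on the unit circle $\mathbb T$. Each $Q\in\mathcal R$ has an expansion $\sum_{j\in\mathbb Z}Q[j]w^j$ on $\mathbb T$ with exponentially decaying coefficients. It acts on sequences by $(Qz)^k=\sum_jQ[j]z^{k-j}$. Its adjoint is $Q^*(w)=Q(1/w)$, which equals $\overline Q$ on $\mathbb T$. We call $Q$ *causal* if $Q[j]=0$ for $j<0$.

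We put $d=1-w$ and $|d|^2=dd^*$, so that $\operatorname{Re}d=|d|^2/2$ on $\mathbb T$. We fix $\lambda\in(0,1)$ with $|F[j]|+|G[j]|=O(\lambda^j)$.

Either type of approximation is allowed in either step of Algorithm 1. Thus, for $k\ge1$,

$$\begin{aligned}
u^k&:=-(dx)^k+A^T(Gy)^k+e_1^k\in\partial_{\delta_k}\theta_1(x^k),\\
v^k&:=-(dy)^k-A(Fx)^k+e_2^k\in\partial_{\varepsilon_k}\theta_2(y^k).
\end{aligned}\tag{2}$$

Here $\|e_1^k\|\le\sqrt{2\delta_k}$ and $\|e_2^k\|\le\sqrt{2\varepsilon_k}$, and the component belonging to a type-2 step is zero. Define

$$E(n,N)=\sum_{k=n}^N\|e^k\|+\Big(\sum_{k=n}^N(\delta_k+\varepsilon_k)\Big)^{1/2},\qquad \Gamma_N=\|z^0-z^*\|+E(1,N).$$

The errors are *summable* if $E(1,\infty)<\infty$. The *residual* is $\rho^k=(u^k-A^Ty^k,\ v^k+Ax^k)$. By (2), for every $z$,

$$L(x^k,y)-L(x,y^k)\le\langle\rho^k,z^k-z\rangle+\delta_k+\varepsilon_k.\tag{3}$$

**Definition 2.2.** A *multiplier* is a function $W\in\mathcal R$ with $W(1)\ge0$ and $W[j]\le0$ for $j\ne0$. A *certificate of order $q$ and size $\kappa_0>0$* is a pair of multipliers with $M_1(1)=M_2(1)=1$ such that, on $\mathbb T$ and for some $c>0$,

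$$R_i:=\operatorname{Re}(dM_i)\ge c|d|^{2q},\qquad \kappa_0\,|M_1G-(M_2F)^*|\le2\sqrt{R_1R_2}.\tag{4}$$

**Lemma 2.2.** *Let $K_\tau=1/(\tau+|d|^2)$ for $\tau>0$. Then $0<K_{\tau'}[j]\le K_\tau[j]$ for $\tau'\ge\tau$. For every $Q\in\mathcal R$,*

$$(QK_\tau)[j]=(Q(1)+o(1))\,K_\tau[j]\quad\text{as }\tau\downarrow0,\text{ uniformly in }j.$$

**Proof.** We have $K_\tau[j]=K_\tau[0]\sigma^{|j|}>0$, where $\sigma\in(0,1)$ solves $\sigma+1/\sigma=2+\tau$. The comparison follows from $K_\tau-K_{\tau'}=(\tau'-\tau)K_\tau K_{\tau'}$. Finally,

$$\big|(QK_\tau)[j]/K_\tau[j]-Q(1)\big|\le\sum_l|Q[l]|\,(\sigma^{-|l|}-1),$$

which tends to zero as $\sigma\to1$. ∎

## 3. Convergence Analysis

**Lemma 3.1.** *A dissipative rule of order $q$ has a certificate of order $q$.*

**Proof.** We first satisfy (4) near $w=1$, ignoring the signs of the coefficients. Consider the analytic germs $J_1=(F^*/G)^{1/2}$ and $J_2=(G^*/F)^{1/2}$ with value 1 at $w=1$. For $w=e^{i\omega}$ near 1, we have $J_1G=\overline{J_2F}$, and both germs have argument $-\frac12\arg H$.

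Put $\phi=\omega-\arg H$, so that $h=|H|\sin\phi$. Since $d=2\sin(\omega/2)e^{i(\omega-\pi)/2}$,

$$\operatorname{Re}(dJ_i)=2|J_i|\sin\tfrac\omega2\sin\tfrac\phi2=(\tfrac12+o(1))\,\omega h(\omega).$$

Replace $J_i$ by its Taylor polynomial of degree $2q-1$ at 1, which has real coefficients. On a fixed arc around 1 we then have

$$\operatorname{Re}(dJ_i)\ge c|d|^{2q},\qquad J_1G-(J_2F)^*=O(|d|^{2q}).\tag{5}$$

Now let $t=|d|^2/\tau$ and define

$$P=2-\frac1{1+t},\qquad \chi=1-\prod_{l=2}^{q+1}\frac t{t+l},\qquad M_i=P\big(1+\chi(J_i-1)\big).$$

Then $M_i(1)=1$. On $\mathbb T$ we have $1\le P\le2$ and $0\le\chi\le1$.

As a function of $t$, the product $P\chi$ vanishes at infinity and has only simple poles, which lie among $-1,\dots,-(q+1)$. Hence $P\chi=\sum_{l=1}^{q+1}c_l\,\tau K_{l\tau}$, with $c_l$ independent of $\tau$. Also $P=2-\tau K_\tau$. Since $J_i-1$ vanishes at 1, Lemma 2.2 gives

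$$M_i[j]=-(1+o(1))\,\tau K_\tau[j]\quad\text{uniformly in }j\ne0.$$

So $M_i$ is a multiplier for small $\tau$. Next,

$$R_i=P\big[(1-\chi)|d|^2/2+\chi\operatorname{Re}(dJ_i)\big].$$

On the arc, this is at least a positive multiple of $|d|^{2q}$ by (5). Off the arc, $\chi\to0$ uniformly as $\tau\to0$, so $R_i$ is bounded below by a positive constant for small $\tau$.

Fix such a $\tau$. Since $1-\chi=O(|d|^{2q})$, we have $M_i=PJ_i+O(|d|^{2q})$. As $P$ is real on $\mathbb T$, (5) gives $M_1G-(M_2F)^*=O(|d|^{2q})$. Thus (4) holds for some $\kappa_0>0$. ∎

**Lemma 3.2.** *Let $\nu\in\{0,1\}$, let $W=|d|^{2\nu}Q$ be a multiplier with $Q\in\mathcal R$, and put $\beta_l=\sum_{j\ge l}|W[j]|$. Suppose that $\hat x^k=0$ for $k\le0$, that $d^\nu\hat x\in\ell^1$, and that $(W^*\hat x)^k=0$ for $k>N$. Let $\psi$ be convex and Lipschitz, with $\psi(0)=0$ and $u^k\in\partial_{\delta_k}\psi(\hat x^k)$ for $1\le k\le N$. Then*

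$$\sum_{l\ge1}(W(1)+\beta_l)\,\psi(\hat x^l)\le\sum_{k=1}^N\big(\langle u^k,(W^*\hat x)^k\rangle+W[0]\delta_k\big).$$

**Proof.** Let $\varphi^k=\psi(\hat x^k)$, so that $d^\nu\varphi\in\ell^1$. For $k>N$, choose $u^k\in\partial\psi(\hat x^k)$ and put $\delta_k=0$. For $k\ge1$, the subgradient inequalities at the points $0$ and $\hat x^{k+j}$ give

$$(W^*\varphi)^k=W(1)\varphi^k+\sum_{j\ne0}|W[j]|(\varphi^k-\varphi^{k+j})\le\langle u^k,(W^*\hat x)^k\rangle+W[0]\delta_k .$$

The right side vanishes for $k>N$.

It remains to sum the left side over $k\ge1$. Its sum over $\mathbb Z$ is $W(1)\sum_l\varphi^l$ if $\nu=0$. If $\nu=1$, then $W(1)=0$, and the sum over $\mathbb Z$ is zero because $W^*\varphi=d^*(Q^*d\varphi)$ with $Q^*d\varphi\in\ell^1$. In both cases the sum over $k\le0$ is $-\sum_{l\ge1}\beta_l\varphi^l$. Subtraction proves the claim. ∎

From now on, $c,C>0$ denote constants depending only on the rule, its certificate and the number $\kappa$ below.

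**Lemma 3.3.** *Let the rule have a certificate of order $q$ and size $\kappa_0$, and let $\|A\|\le\kappa<\kappa_0$. Let $f,g$ be proper and convex with $f(0)=g(0)=0$. Let $z$ and $p=(p_1,p_2)$ be sequences that vanish for $k\le0$ and satisfy, for $1\le k\le N$,*

$$\begin{aligned}
u^k&:=(-dx+A^TGy+p_1)^k\in\partial_{\delta_k}f(x^k),\\
v^k&:=(-dy-AFx+p_2)^k\in\partial_{\varepsilon_k}g(y^k).
\end{aligned}$$

*Put $\Pi_\nu=\sum_{k=1}^N\|(d^\nu p)^k\|$, $B=\sum_{k=1}^N(\delta_k+\varepsilon_k)$ and $Z=\max_{k\le N}\|z^k\|$.*

*(i) If $f,g\ge0$, then $Z^2+\sum_{k\le N}\|(d^qz)^k\|^2\le C(\Pi_0^2+B)$.*

*(ii) If $f\ge-\delta_0$ and $g\ge-\varepsilon_0$, then $\max_{k\le N}\|(dz)^k\|^2\le C(\Pi_1^2+B+\delta_0+\varepsilon_0)$.*

*(iii) In all cases, $\sum_{k=1}^N(f(x^k)+g(y^k))\le C(Z^2+\Pi_0^2+B)$.*

**Proof.** *Multipliers.* For (i) and (iii), take $\nu=0$ and $Q_i=M_i$. For (ii), take $\nu=1$ and $Q_i=K_\tau M_i$. Put $W_i=|d|^{2\nu}Q_i$.

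When $\nu=1$, we have $W_i=M_i-\tau K_\tau M_i$. By Lemma 2.2, we can fix $\tau$ so that all coefficients of $K_\tau M_i$ are positive. So $W_i$ is a multiplier in both cases. The pair $(Q_1,Q_2)$ also satisfies the inequalities (4), because $K_\tau>0$ on $\mathbb T$.

Since $\operatorname{Re}M_i\ge M_i(1)=1$ on $\mathbb T$, the function $Q_i$ has no zeros there and has winding number zero. Separating its zeros and poles outside $\mathbb T$ from those inside gives $Q_i=U_iV_i^*$, where $U_i,V_i\in\mathcal R$ and their inverses are causal.

*Continuation beyond time $N$.* Let $\zeta=(\zeta_1,\zeta_2)$ equal $(V_1d^\nu x,V_2d^\nu y)$ for $k\le N$ and zero for $k>N$. Put $\xi_i=V_i^{-1}\zeta_i\in\ell^1$. Let $\hat z$ be the sequence that vanishes for $k\le0$ and satisfies $d^\nu\hat z=\xi$. By causality, $\hat z^k=z^k$ for $k\le N$. The sequence $W_1^*\hat x=(d^\nu U_1)^*\zeta_1$ vanishes for $k>N$, and likewise $W_2^*\hat y$. We estimate

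$$I=\sum_{k=1}^N\big(\langle u^k,(W_1^*\hat x)^k\rangle+\langle v^k,(W_2^*\hat y)^k\rangle\big)$$

from both sides.

*Upper bound.* Moving $(d^\nu U_i)^*$ to the other side of each inner product gives

$$I=\langle Q_1(-d\xi_1+A^TG\xi_2),\xi_1\rangle_{\ell^2}+\langle Q_2(-d\xi_2-AF\xi_1),\xi_2\rangle_{\ell^2}+\sum_{i=1}^2\sum_{k=1}^N\langle(U_id^\nu p_i)^k,\zeta_i^k\rangle.$$

Let $\Xi_i(w)=\sum_k\xi_i^kw^k$. By Parseval's identity, the first two terms add up to the mean over $\mathbb T$ of

$$-\sum_i\operatorname{Re}(dQ_i)\|\Xi_i\|^2+\operatorname{Re}\big[(Q_1G-(Q_2F)^*)\langle A^T\Xi_2,\Xi_1\rangle\big].$$

By (4), the last term is at most $(\kappa/\kappa_0)\sum_i\operatorname{Re}(dQ_i)\|\Xi_i\|^2$. Therefore

$$I\le-c\|d^q\xi\|_2^2+C\,\Pi_\nu\|\zeta\|_\infty.\tag{6}$$

*Lower bound.* Let $\tilde f$ be the maximum of the affine minorants

$$f(x^k)+\langle u^k,\cdot-x^k\rangle-\delta_k,\qquad1\le k\le N.$$

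In (i) and (ii), include the constant minorant $-\delta_0$ as well, with $\delta_0=\varepsilon_0=0$ in (i). Put $\psi_1=\tilde f-\tilde f(0)$. This function is Lipschitz with constant $\max_k\|u^k\|$. Since $\tilde f\le f$,

$$u^k\in\partial_{\delta_k}\psi_1(x^k),\qquad\psi_1(x^k)\ge f(x^k)-\delta_k.$$

In (i) and (ii), we also have $\psi_1\ge-\delta_0$. Define $\psi_2$ from $g$ in the same way. Lemma 3.2 applies to both functions.

*Parts (i) and (ii).* Put $B'=B+\delta_0+\varepsilon_0$. In (i) we have $\psi_i\ge0$. In (ii) we have $W_i(1)=0$ and $\sum_l\beta_l<\infty$. So Lemma 3.2 gives $I\ge-CB'$ in both cases, and (6) yields

$$\|d^q\xi\|_2^2\le C(\Pi_\nu\|\zeta\|_\infty+B').\tag{7}$$

Since $\zeta$ vanishes after time $N$,

$$\|\zeta^N\|=\|(d^q\zeta)^{N+q}\|\le C\|d^q\xi\|_2.$$

The same argument applies at each earlier truncation time $k$, and that truncation leaves $\zeta^1,\dots,\zeta^k$ unchanged. Hence $\|\zeta\|_\infty^2\le C(\Pi_\nu\|\zeta\|_\infty+B')$, so $\|\zeta\|_\infty^2\le C(\Pi_\nu^2+B')$. Together with $\|\xi\|_\infty\le C\|\zeta\|_\infty$ and (7), this proves (i) and (ii).

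*Part (iii).* The Lipschitz constants of the $\psi_i$ are at most $C(Z+\Pi_0)$. Also $\|\zeta\|_\infty\le CZ$, and the exponential decay of $V_i^{-1}[j]$ gives

$$\|\hat z\|_\infty+\sum_{l>N}\|\hat z^l\|\le CZ.$$

Thus, in Lemma 3.2, the terms with weight $\beta_l$ and the terms with $l>N$ total at most $C(Z+\Pi_0)Z$ in absolute value. It follows that

$$I\ge\sum_{k=1}^N(f(x^k)+g(y^k))-CB-C(Z+\Pi_0)Z.$$

Comparison with (6) proves (iii). ∎

**Theorem 3.1.** *Let the rule have a certificate of order $q$ and size $\kappa_0$, and let $\|A\|\le\kappa<\kappa_0$. Let $(X^N,Y^N)=\frac1N\sum_{k=1}^Nz^k$ be the averages of Algorithm 1.*

*(a) For every $z=(x,y)$ and $N\ge1$,*

$$L(X^N,y)-L(x,Y^N)\le \frac{C\,(\Gamma_N+\|z-z^*\|)^2}{N}.$$

*(b) For all integers $1\le\ell\le N$,*

$$\|z^N-z^{N-1}\|+\|\rho^N\|\le C\big(\Gamma_N\,\ell^{-1/(2q)}+E(N-\ell+1,N)\big).$$

*In particular, exact steps give $\|\rho^N\|\le C\|z^0-z^*\|N^{-1/(2q)}$.*

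*(c) If the errors are summable, then $z^k$ converges to a saddle point.*

**Proof.** (a) Fix $n\ge0$ and $\bar z\in\operatorname{dom}\theta_1\times\operatorname{dom}\theta_2$. We apply Lemma 3.3 to the sequence $z^{n+k}-\bar z$, $k\ge1$, extended by zero, with

$$f(x)=L(\bar x+x,\bar y)-L(\bar x,\bar y),\qquad g(y)=L(\bar x,\bar y)-L(\bar x,\bar y+y).$$

Since $F(1)=G(1)=1$, (2) gives the required inclusions. The perturbation $p^k$ is $e^{n+k}$ plus the contribution of the discarded terms $z^{n-i}-\bar z$, $i\ge0$. That contribution has $\ell^1$ norm at most $C\sum_{i\ge0}\lambda^i\|z^{n-i}-\bar z\|$.

If $\bar z$ is a saddle point, then $f,g\ge0$, and part (i) gives

$$\max_{n<k\le N}\|z^k-\bar z\|\le C\Big(\sum_{i\ge0}\lambda^i\|z^{n-i}-\bar z\|+E(n+1,N)\Big).\tag{8}$$

This holds for any initial history that makes the right side finite. For the constant history, part (i) with $n=0$ and $\bar z=z^*$ gives

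$$\sup_{k\le N}\|z^k-z^*\|^2+\sum_{k\le N}\|(d^qz)^k\|^2\le C\,\Gamma_N^2.\tag{9}$$

Now take $n=0$ and $\bar z=z$. By (9), both $Z$ and $\Pi_0$ are at most $C(\Gamma_N+\|z-z^*\|)$. Part (iii) and Jensen's inequality prove (a). For $z$ outside the domains, the claim is trivial.

(b) Put $\Delta_n=\sum_{i\ge0}\lambda^i\|(dz)^{n-i}\|$. We first find a recent time at which $\Delta_n$ is small, by a discrete Landau–Kolmogorov argument. For an integer $\Lambda\ge1$, let $\Theta=(1+w+\dots+w^{\Lambda-1})/\Lambda$. Then

$$d=\Big[d\,\Theta\sum_{i=0}^{q-1}(1-\Theta)^i\Big]+\Big[(1-\Theta)\Big(\frac{1-\Theta}d\Big)^{q-1}\Big]d^q .$$

The brackets are polynomials whose coefficients have $\ell^1$ norms at most $2^{q+1}/\Lambda$ and $2\Lambda^{q-1}$, respectively.

Apply this identity to $z-z^*$ with $\Lambda=\lceil\ell^{1/(2q)}\rceil$. By (9) and the Cauchy–Schwarz inequality, the mean of $\|(dz)^k\|$ over any $\ell$ consecutive indices not exceeding $N$ is at most

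$$C\,\Gamma_N(\Lambda^{-1}+\Lambda^{q-1}\ell^{-1/2})\le C\,\Gamma_N\ell^{-1/(2q)}.$$

Hence some $n\in[N-\ell+1,N]$ satisfies $\Delta_n\le C\,\Gamma_N\ell^{-1/(2q)}$.

We next carry this bound to time $N$. If $n<N$, apply Lemma 3.3(ii) to $z^{n+k}-z^n$, $k\ge1$, extended by zero. We use

$$f(x)=\theta_1(x^n+x)-\theta_1(x^n)-\langle u^n,x\rangle\ge-\delta_n,$$

the analogous $g$, and the approximate subgradients $u^{n+k}-u^n$ and $v^{n+k}-v^n$. Taking differences in (2) shows that $(dp)^k$ is $(de)^{n+k}$ plus the contribution of the discarded increments $(dz)^{n-i}$, $i\ge0$. Thus $\Pi_1\le C\Delta_n+2E(n,N)$, and

$$\max_{n<k\le N}\|(dz)^k\|\le C(\Delta_n+E(n,N)).$$

Consequently,

$$\Delta_N\le C\big(\Gamma_N\ell^{-1/(2q)}+E(N-\ell+1,N)\big).\tag{10}$$

Finally, $(F-1)/d$ and $(G-1)/d$ are causal with coefficients $O(\lambda^j)$. So (2) gives $\|\rho^N\|\le C\Delta_N+\|e^N\|$, which proves (b).

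(c) By (9), the iterates are bounded. Taking $\ell=\lceil N/2\rceil$ in (10) shows that $\Delta_N\to0$ and $\rho^N\to0$. By (3) and lower semicontinuity, any cluster point $\bar z$ is a saddle point. The sum in (8) is at most $C(\|z^n-\bar z\|+\Delta_n)$. Letting $n$ run through a subsequence with $z^n\to\bar z$ shows that the whole sequence converges. ∎

For the converse, consider the following recursion in $\mathbb C^2$, where $a>0$:

$$(Dz)^k=0\quad(k\ge1),\qquad D(w)=\begin{pmatrix}d+t&-aG\\ aF&d+t\end{pmatrix}.\tag{11}$$

For $t=0$ and real data, this is the exact algorithm on $L(x,y)=-axy$.

**Lemma 3.4.** *(i) Let $t=0$ or $\operatorname{Re}t>0$. If $(d+t)^2+a^2H$ has a zero $w_0$ with $|w_0|\le1$, then some solution of (11) with constant history does not converge. It is unbounded if $|w_0|<1$, and it can be taken real if $t=0$.*

*(ii) For small $a>0$, the function $d^2+a^2H$ has a zero $w_a=1+O(a)$ with*

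$$\log|w_a|=(\tfrac12+o(1))\,\alpha h(\alpha),\qquad\text{where }\alpha=a+O(a^2)\text{ is real}.$$

**Proof.** (i) The generating function of the increments is

$$\sum_{k\ge1}(z^k-z^{k-1})w^k=-w\,D(w)^{-1}D(1)z^0.$$

Both $D(0)$ and $D(1)$ are invertible. Hence $w_0\neq0$, and this function has a pole at $w_0$ when $z^0$ is a suitable coordinate vector. A rational function whose Taylor coefficients tend to zero has no pole in the closed unit disc. One with bounded coefficients has no pole in the open disc.

(ii) Let $\Phi(\omega)=2\sin(\omega/2)\,(e^{i\omega}/H(e^{i\omega}))^{1/2}$ for complex $\omega$ near 0. Then $\Phi^2=-d^2/H$, $\Phi(0)=0$ and $\Phi'(0)=1$. Write $\Phi^{-1}(a)=\alpha+i\beta$ and put $w_a=e^{i\alpha-\beta}$. Integrating $\Phi'$ along a vertical segment gives

$$0=\operatorname{Im}\Phi(\alpha+i\beta)=\operatorname{Im}\Phi(\alpha)+(1+o(1))\beta.$$

As in Lemma 3.1, $\operatorname{Im}\Phi(\alpha)=(\frac12+o(1))\alpha h(\alpha)$, which proves the claim. ∎

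**Theorem 3.2.** *For any rule, the following statements are equivalent.*

*(i) The rule is dissipative.*

*(ii) For all sufficiently small $a>0$, the exact algorithm converges on $L=-axy$ from every starting point.*

*(iii) There is $\kappa_0>0$ such that Algorithm 1 with summable errors converges to a saddle point, from every starting point, on every problem (1) with $\|A\|<\kappa_0$.*

*Moreover, if the rule is dissipative of order $q$, then for each sufficiently small $\kappa>0$ there are $c,C>0$ such that*

$$c\,N^{-1/(2q)}\le\sup\frac{\|\rho^N\|}{\|z^0-z^*\|}\le C\,N^{-1/(2q)}\qquad(N\ge1).$$

*The supremum is over exact runs with $z^0\ne z^*$ on all problems (1) with $\|A\|=\kappa$.*

**Proof.** Lemma 3.1 and Theorem 3.1 give (i)⇒(iii) and the upper bound. The implication (iii)⇒(ii) is immediate. If the rule is not dissipative, analyticity gives $h\le0$ on some interval $(0,\omega_0)$. Lemma 3.4 then gives nonconvergence for all small $a$. This proves (ii)⇒(i).

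For the lower bound we let the coupling depend on $N$, as in [13]. Take $t=0$ and $a=a_0N^{-1/(2q)}$, with $a_0\le\kappa$ small. Choose a unit vector $b$ with $D(w_a)b=0$. The sequence $w_a^{-k}b$ solves (11). By Lemma 3.4(ii), its norm at time $N$ is at least $\exp(-Ca_0^{2q})\ge3/4$.

Its history is close to the constant history $b$, since $\sum_i\lambda^i|w_a^i-1|=O(a)$. Apply (8) to the real and imaginary parts of the difference between the two solutions. It shows that they stay within $Ca_0\le1/4$ of each other.

The run from $b$ therefore has norm at least $1/2$ at time $N$. Its real or imaginary part is a nonzero real run with

$$\|\rho^N\|=a\|z^N\|\ge\tfrac a2\|z^0\|.$$

To obtain $\|A\|=\kappa$, use $A=\operatorname{diag}(a,\kappa)$ and start the second block at zero. ∎

The lower-bound argument works for every $\kappa$ below the size of a certificate.

## 4. Examples

We return to general $r,s$ and evaluate the test on concrete rules.

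**Linear extrapolation from delayed iterates.** Let $F=w^{m_1}(1+\gamma_1d)$ and $G=w^{m_2}(1+\gamma_2d)$, with integers $m_1\ge0$, $m_2\ge1$ and real $\gamma_i\ge0$. We have

$$\arg(1+\gamma d)=-\gamma\omega+\tfrac16\gamma(\gamma+1)(2\gamma+1)\omega^3+O(\omega^5).$$

Since $h=|H|\sin(\omega-\arg H)$, the rule is dissipative if and only if $\gamma_1+\gamma_2>m_1+m_2-1$, and then $q=1$.

The first reading of [1] is $F=G=2w-w^2$. Here $M_1=M_2=1$ is a certificate of size $1/2$. So Theorem 3.1 applies when $rs>4\|A\|^2$, which includes the range $r,s>\|A\|^2+1$ of [1].

The second reading is $F=2w-w^2$, $G=w$. The cubic $d^2+a^2w^2(2-w)$ equals 1 at $w=a^{-2}$ and tends to $-\infty$ as $w\to+\infty$. It therefore has a root larger than $a^{-2}$. The product of its roots is $a^{-2}$, so another root lies in the open unit disc. By Lemma 3.4(i), this reading has an unbounded run on $-xy$ for all $r,s>0$.

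**Polynomial extrapolation in one variable.** Keep $G=w$ and let $F=1-d^p$. This evaluates at time $k$ the polynomial through the preceding $p$ primal iterates. Then

$$h(\omega)=\big(2\sin\tfrac\omega2\big)^p\sin\frac{p(\omega-\pi)}2 .$$

The rule is dissipative **if and only if $p\equiv0$ or $3\pmod4$**, and then $q=\lfloor p/2\rfloor+1$. Thus every order $q\ge2$ occurs. The same residues govern the stability of Adams–Bashforth methods on the imaginary axis [18].

The admissible steps need not be tiny. For $p=3$, take $M_1=M_2=M=(8-w-w^2)/6$ and write $\mu=\cos\omega$. Direct expansion gives

$$\operatorname{Re}(dM)=\tfrac16|d|^4(2+\mu),\qquad MG-(MF)^*=\tfrac16w^{-5}d^4S,$$

where $S=1+2w-6w^2-5w^3-w^4$. Furthermore,

$$24(2+\mu)^2-|S|^2=11+4\mu+8\mu^2(2\mu+3)(\mu+2)>0.$$

This is a certificate of order 2 and size $1/\sqrt6$. Hence Theorem 3.1 holds for this rule whenever $rs>6\|A\|^2$, and its exact-step rate $N^{-1/4}$ is sharp.

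Table 1. Behaviour for sufficiently small steps and exact proximal maps.

| $F$ | $G$ | Leading term of $h$ | Worst-case last-iterate residual |
|---|---|---|---|
| $1$ | $w$ | $0$ | no convergence |
| $1+\theta d,\ \theta>0$ | $w$ | $\theta\omega$ | $\Theta(N^{-1/2})$ |
| $2w-w^2$ | $2w-w^2$ | $\omega$ | $\Theta(N^{-1/2})$ |
| $2w-w^2$ | $w$ | $-\omega^3$ | divergence |
| $1-d^3$ | $w$ | $\omega^3$ | $\Theta(N^{-1/4})$ |
| $1-d^4$ | $w$ | $2\omega^5$ | $\Theta(N^{-1/6})$ |
| $1-d^5$ | $w$ | $-\omega^5$ | divergence |

**Convexity cannot be weakened to monotonicity.** Suppose that $H'(1)\ne0$. Since $h'(0)=1-H'(1)$, this includes every dissipative rule with $q\ge2$. Fix any $a>0$. For $w=e^{i\omega}$ with $\omega>0$ small,

$$a\,|\operatorname{Im}\sqrt{H(w)}|\sim\tfrac a2|H'(1)|\,\omega,\qquad\operatorname{Re}d\sim\tfrac12\omega^2.$$

So one of the numbers $t=-d(w)\pm ia\sqrt{H(w)}$ has positive real part. Multiplication by $t$ is a strongly monotone operator on $\mathbb C=\mathbb R^2$, of the kind used in [8]. If it replaces both subdifferentials and $A/\sqrt{rs}=aI$, the algorithm becomes (11). By Lemma 3.4(i), some run fails to converge, however small $a$ is.

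## 5. Conclusion

For small steps, the scalar game $xy$ decides whether a double extrapolation rule converges on all problems (1), including nonsmooth ones solved with summable errors. In that regime, every dissipative rule has an $O(1/N)$ ergodic gap. With exact steps, its worst-case last-iterate residual has order $N^{-1/(2q)}$, where $q$ is read from the first nonzero Taylor coefficient of $h$. We have not determined the largest admissible step for a general rule.
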